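\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Privacy Price of Tail-Risk Learning Is Discrepancy:\\
Class-by-Class Minimax Rates for Private CVaR Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case over hypothesis classes, differentially private CVaR learning pays a price of the form $\text{complexity}/(\eps n\tau)$. This paper identifies the complexity of each individual class, for margin losses over convex symmetric classes. For signed mixtures of any finite base class $\cH$ with largest absolute value $B$, on any domain, and for tail mass $\tau\le1/2$, the minimax excess CVaR under approximate privacy is
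\[
\widetilde\Theta\left(\frac{B}{\sqrt{n\tau}}+\frac{\disc_{\eps n\tau}(\cH)}{\eps n\tau}\right),
\]
where $\disc_N$ is the hereditary discrepancy on $N$ points. No factor depends on the size of the domain. The expected loss over the same class has privacy price $\widetilde O(B/(\eps n))$ whatever the discrepancy. Tail risk therefore costs more than ordinary private learning on $n\tau$ records, and discrepancy is the missing factor. On finite domains, a matching formula holds for every convex symmetric class, already under pure privacy. The main algorithm privately learns the geometry of an optimal mixture that it never releases.
\end{abstract}

\paragraph{Asymptotic notation.}
The letters $c,C$ denote positive universal constants whose values may change. Tildes hide fixed powers of $\log(n|\cH|/\delta)$ in statements about finite base classes, and of $\log(n|\cX|)$ in statements about finite domains. Throughout, $\eps\in(0,1]$ and
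\[
N:=\eps n\tau\ge2 .
\]

\section{Introduction}

The conditional value-at-risk at tail mass $\tau$ is the mean of the largest $\tau$ fraction of the losses. Two of its basic uses involve a loss that is linear in the decision. In portfolio selection, the loss is the negative return of a mixture of assets \cite{RU}. In soft-margin classification, it is the negative margin of a predictor, and CVaR minimization is LP boosting or the $\nu$-support vector machine \cite{DBS,TS}. This paper considers records $(x,y)\in\cX\times\{\pm1\}$ and the loss
\[
\ell(f;(x,y))=-yf(x),\qquad f\in\cF,
\]
where $\cF$ is convex and $\cF=-\cF$. The main example is $\cF=\conv(\pm\cH)$ for a base class $\cH$ of size $M$. Its elements are weighted votes, or long--short portfolios whose possible returns form a symmetric set.

Mansouri \cite{Man} determined the worst-case cost of differential privacy for several CVaR problems. Selecting one of $M$ predictors has privacy price $B\log(2M)/(\eps n\tau)$. The Euclidean convex lower bound there comes from embedding an ordinary learning problem in the tail, and ordinary private learning on $n\tau$ records is proposed as the hard subproblem. Two questions remain. What is the complexity of a \emph{given} class? Does the embedded ordinary problem account for it?

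\paragraph{Main message.}
Define
\[
\disc_N(\cH)=\max_{k\le N}\ \sup_{x_1,\dots,x_k}\ \min_{\sigma\in\{\pm1\}^k}\ \max_{h\in\cH}\Bigl|\sum_{i=1}^k\sigma_ih(x_i)\Bigr| .
\]
For every finite $\cH$, the privacy price of CVaR learning over $\conv(\pm\cH)$ is $\disc_N(\cH)/N$, up to logarithms. The statistical error is governed by a random signing of $n\tau$ records, and the privacy error by the best signing of $\eps n\tau$ records. The price can decay like $1/N$, like $1/\sqrt N$, or at intermediate powers. For expected loss it is at most of order $B\log(2M)/(\eps n)$ for every $\cH$, so the second question has a negative answer.

\paragraph{Why discrepancy appears.}
An expected margin is maximized by a single element of $\pm\cH$, so a risk-neutral learner makes one private selection. CVaR rewards a mixture whose margin is positive on many records at once. If mixtures can fit all labelings of $k$ points with margin $\gamma$, then a near-optimal mixture reveals those labels. The largest value of $k\gamma$ is the hereditary discrepancy, up to logarithms.

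The converse is the difficult part. Low discrepancy provides a good Euclidean geometry, and hence good Gaussian noise, for any \emph{known} set of about $N$ base functions. The relevant set is the support of a good mixture, which is itself private. Section~\ref{sec:hull} breaks this circle by alternating two steps. A rough geometry makes a hidden near-optimal mixture stable. That stability then permits enough private measurements of the mixture to learn a better geometry.

\subsection{Contributions}

\begin{enumerate}
\item A lower bound is proved for every convex symmetric class in terms of its shattering margins (Theorem~\ref{thm:lower}). Its privacy term has no logarithmic loss.
\item On finite domains, a chained exponential mechanism matches this bound under pure privacy (Theorem~\ref{thm:finite}).
\item For mixtures of a finite base class, the bound is matched under approximate privacy on an arbitrary domain (Theorem~\ref{thm:hull}). This is the main technical result. It does not follow from the second item, since $M$ base functions can take $2^M$ sign patterns, and then $\log|\cX|$ is of order $M$.
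\item These results give complete population and empirical minimax rates (Theorem~\ref{thm:main} and Corollary~\ref{cor:disc}). Table~\ref{tab} lists some consequences.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Privacy prices for $\conv(\pm\cH)$, up to logarithms, with $N=\eps n\tau$. All CVaR entries are two-sided. In the second row, $q$ is fixed and the grid has at least $N$ points.}\label{tab}
\begin{tabular}{lcc}
\toprule
Base class & Expected loss, $n\tau$ records & CVaR, $n$ records\\
\midrule
Thresholds on a finite ordered set & $1/N$ & $1/N$\\
Halfspaces on a cubic grid in $\R^q$ & $1/N$ & $N^{-1/2-1/(2q)}$\\
$M$ assets, any $s$ nonzero returns in $[-1,1]$ & $1/N$ & $\sqrt{\min\{s,N\}}/N$\\
Any finite $\cH$ with $B=1$ & $1/N$ & $\disc_N(\cH)/N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Private CVaR and private convex optimization.}
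The effective sample size $\eps n\tau$, and the separation of statistical error from a privacy price, come from \cite{Man}. For nonsmooth generalized linear losses on the $\ell_1$ ball, Bassily, Guzm\'an and Menart \cite{BGM} obtain the rate $\widetilde O((\eps n)^{-1/2})$. Private boosting \cite{BCS} and polyhedral saddle-point methods \cite{GGP} also avoid polynomial dependence on dimension. These rates do not improve with the structure of $\cH$. Noisy mirror descent \cite{TTZ} can exploit a Euclidean factorization of the whole loss matrix, but the norm of such a factorization can exceed $\disc_N(\cH)$ by a power of $M$.

\paragraph{Discrepancy and privacy.}
Discrepancy and factorization norms are known to govern private release of linear queries \cite{MN,NTZ,Nik,ENU}, including online release \cite{NTU}. They also govern agnostic learning in the noninteractive local model \cite{ENU}. In the central model, learning is usually much easier than query release. Risk aversion brings discrepancy back. The links between discrepancy, determinants, factorization and shattering are due to \cite{LSV,Mat,MNT,Men}, and Lemmas~\ref{lem:det} and~\ref{lem:chart} adapt those ideas.

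\paragraph{Private learning of real-valued classes.}
Private regression has been related to sequential fat-shattering \cite{JKT,Gol}, without matching rates. Chaining has been used for private query release \cite{BBNS}, and iterative localization for private convex optimization \cite{FKT}. The present proofs also borrow private multiplicative weights \cite{HLM} and the random hitting-set argument of \cite{HW}.

\section{Preliminaries}

\subsection{Differential privacy}

Write $\mu\approx_{\eps,\delta}\nu$ if $\mu(E)\le e^\eps\nu(E)+\delta$ and $\nu(E)\le e^\eps\mu(E)+\delta$ for all events $E$. An algorithm is $(\eps,\delta)$-DP if its output laws are so related whenever one record is replaced. Adaptive composition, the Gaussian mechanism and the exponential mechanism are used in their standard forms \cite{DR}. With $m$ candidates and score sensitivity $\Delta$, the exponential mechanism loses more than $2\Delta(\log m+t)/\eps$ with probability at most $e^{-t}$.

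For nonnegative vectors, let $|w|=\sum_jw_j$ and
\[
\chi(w,w')=\sum_j\frac{(w_j-w_j')^2}{w_j+w_j'},\qquad 0/0:=0 .
\]
This function is jointly convex and positively homogeneous. It therefore does not increase when coordinates are merged or deleted. The next three tools are proved in Appendix~\ref{app:dp}.

\begin{lemma}[Close distributions; cf.\ \cite{KV}]\label{lem:tv}
If $\mathcal A$ is $(\eps,\delta)$-DP and $d_{\rm TV}(P,P')\le1/(2\eps n)$, then $\mathcal A(P^n)\approx_{1,\,e\delta/(2\eps)}\mathcal A(P'^n)$.
\end{lemma}

A \emph{Poisson sample of intensity $w$} contains a $\operatorname{Poisson}(w_j)$ number of copies of each $j$, independently.

\begin{lemma}[Sampling from a stable measure]\label{lem:poisson}
Let $\mathcal A$ be $(1,0)$-DP with respect to adding or removing one point, and let $0<\delta\le1/2$. If $\chi(w,w')\le c\eps^2/\log(1/\delta)$, then the output laws of $\mathcal A$ on Poisson samples of intensities $w$ and $w'$ satisfy $\approx_{\eps,\delta}$.
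\end{lemma}

\begin{lemma}[Noisy mirror descent; cf.\ \cite{TTZ}]\label{lem:md}
Let $r_1,\dots,r_m$ have Euclidean norm at most $b$, and let $0<\delta\le1/2$. Let $G_S$ be convex, with a choice of subgradients that is uniformly bounded on $\conv\{r_a\}$. Suppose that replacing a record changes the subgradient at any point by at most $\Delta$ in norm. Then an $(\eps,\delta)$-DP algorithm returns a probability vector $\nu$ with
\[
\E\, G_S\Bigl(\sum_a\nu_ar_a\Bigr)\le\min_{\conv\{r_a\}}G_S+\frac{Cb\Delta\log(2m)\sqrt{\log(1/\delta)}}{\eps}.
\]
\end{lemma}

\subsection{CVaR and the learning objective}

From now on, $\cF$ is convex and symmetric, and is scaled so that $B=\sup_{f,x}|f(x)|=1$. Put $\phi_P(f,\eta)=\eta+\tau^{-1}\E_P(\ell(f;\cdot)-\eta)_+$. The primal and dual forms of CVaR are
\begin{equation}\label{eq:cvar}
\rho_P(f)=\min_{|\eta|\le1}\phi_P(f,\eta)
=\frac1\tau\sup\Bigl\{\int\ell(f;\cdot)\,dQ:\ 0\le Q\le P,\ Q\text{ has mass }\tau\Bigr\}.
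\end{equation}
Raising every loss by at most $t\ge0$ raises CVaR by at most $t$. The empirical versions for a dataset $S$ of size $n$ are $\widehat\phi_S$ and $\widehat\rho_S$. With infima over $(\eps,\delta)$-DP algorithms taking values in $\cF$, define
\[
\mathfrak R(\cF)=\inf_{\mathcal A}\sup_P\E\bigl[\rho_P(\mathcal A(S))-\inf_{\cF}\rho_P\bigr],
\qquad
\widehat{\mathfrak R}(\cF)=\inf_{\mathcal A}\sup_S\E\bigl[\widehat\rho_S(\mathcal A(S))-\inf_{\cF}\widehat\rho_S\bigr],
\]
where $S\sim P^n$ in the first expression.

\begin{lemma}[Private threshold]\label{lem:eta}
For any public $\cF'\subset\cF$, an $(\eps,0)$-DP algorithm returns $\eta$ with
$\E\inf_{\cF'}\widehat\phi_S(\cdot,\eta)\le\inf_{\cF'}\widehat\rho_S+C\log(2n)/(\eps n\tau)$.
\end{lemma}

\begin{proof}
Apply the exponential mechanism to the multiples of $1/n$ in $[-1,1]$. The score $\inf_{\cF'}\widehat\phi_S(\cdot,\eta)$ has sensitivity $2/(n\tau)$. Rounding $\eta$ upward raises it by at most $1/n$.
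\end{proof}

\subsection{Shattering, determinants and discrepancy}

Let $\gamma_k$ be the supremum of all $\gamma\ge0$ for which there are points $x_1,\dots,x_k$ with
\[
[-\gamma,\gamma]^k\subset\{(f(x_1),\dots,f(x_k)):f\in\cF\}.
\]
Then $1=\gamma_1\ge\gamma_2\ge\cdots$. For real $s\ge1$, the two complexity measures are
\[
\Gamma_s=\max_{k\le s}k\gamma_k,\qquad \Psi_s=\max_{k\le s}\sqrt k\,\gamma_k .
\]
Both are at least $1$. Monotonicity of $\gamma_k$ gives
\begin{equation}\label{eq:growth}
\Gamma_{s'}\le2(s'/s)\Gamma_s\qquad(s'\ge s).
\end{equation}

A set of vectors \emph{$t$-shatters} a set $I$ of coordinates if there are levels $a_i$ such that, for every $\sigma\in\{\pm1\}^I$, some vector $u$ in the set has $\sigma_i(u_i-a_i)\ge t$ for all $i\in I$. Taking half-differences and comparing support functions shows that the symmetric convex hull, restricted to $I$, then contains $[-t,t]^I$. In particular, if $\cF$ $t$-shatters $k$ points, then $t\le\gamma_k$. The following result is imported from \cite{ABCH}; see also \cite[Chapter~12]{AB}.

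\begin{lemma}[Covering]\label{lem:cover}
Let $\mathcal G\subset[-b,b]^m$, $0<t\le b$ and $k\ge1$. If every $(t/4)$-shattered set has size at most $k$, then $\mathcal G$ contains a $t$-net in the supremum norm whose cardinality has logarithm at most $Ck\log^2(2mb/t)$.
\end{lemma}

\begin{lemma}[Determinants and discrepancy]\label{lem:det}
Every $k\times k$ matrix $A=(f_j(x_i))$ with $f_j\in\cF$ satisfies $|\det A|^{1/k}\le C\Gamma_k\log^2(2k)$. If $\cF=\conv(\pm\cH)$ and $|\cH|=M$, then
\[
\Gamma_s\le\disc_s(\cH)\le C\Gamma_s\log^4(2Ms),\qquad \Psi_s\le\sqrt{2\log(2M)} .
\]
\end{lemma}

\begin{proof}
Let $D=|\det A|^{1/k}\le\sqrt k$, and assume $D\ge1$, since otherwise there is nothing to prove. The symmetric convex hull of the columns has volume $(2D)^k/k!\ge(2D/k)^k$. For $t=D/(2k)$, each of its $t$-nets therefore has at least $2^k$ points. Its $(t/4)$-shattered sets have size at most $4\Gamma_k/t$. Lemma~\ref{lem:cover} gives $k\le C(\Gamma_k/t)\log^2(2k)$, which is the first claim.

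If $\cF$ contains $[-\gamma,\gamma]^k$ on $x_1,\dots,x_k$, then $\max_{h\in\cH}|\sum_i\sigma_ih(x_i)|\ge k\gamma$ for every $\sigma$. This proves $\Gamma_s\le\disc_s$. For random $\sigma$, the same maximum has mean at most $\sqrt{2k\log(2M)}$, which bounds $\Psi_s$. Finally, Matou\v sek \cite{Mat} bounds the discrepancy of a real $M\times k$ matrix by $C\log(2Mk)\sqrt{\log(2k)}$ times the largest value of $|\det A'|^{1/m}$ over its $m\times m$ submatrices $A'$, for all $m$. The first claim bounds that value.
\end{proof}

\section{Anchored tails and minimax lower bounds}

The hard distributions use only points of the given domain. Most of their mass lies on one anchor point. Its two labels are balanced so that CVaR charges for the size of the predictions at the other points.

Let $\tau\le1/2$, and suppose that $\cF$ contains $[-\gamma,\gamma]^k$ on $x_1,\dots,x_k$. Fix $0<p\le\tau$ and $0<\theta\le1/2$. Put $\mu_0=(\tau-p+p\theta/2)/2$ and choose $\mu\in[\mu_0,\mu_0+p\theta/8]$. For $\sigma\in\{\pm1\}^k$, let $P_\sigma$ be the sum of two parts:
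\begin{itemize}
\item an informative part, with mass $\frac p{2k}(1+\theta\sigma_iy)$ at each $(x_i,y)$;
\item an anchor part, with mass $\mu$ at $(x_1,-1)$ and mass $1-p-\mu\ge\mu_0$ at $(x_1,+1)$.
\end{itemize}

\begin{lemma}[Anchored tail]\label{lem:anchor}
Let $\widehat f_\sigma$ be random elements of $\cF$ whose laws satisfy $\approx_{1,\gamma/8}$ whenever one sign of $\sigma$ is flipped. Averaged over uniform $\sigma$, their expected excess CVaR under $P_\sigma$ is at least $\gamma p\theta/(16\tau)$.
\end{lemma}

\begin{proof}
The optimal risk is at most $0$, because $0\in\cF$. If $\sigma_1=1$, take $f$ with $f(x_i)=\gamma\sigma_i$ and use $\eta=-\gamma$ in \eqref{eq:cvar}:
\[
\rho_{P_\sigma}(f)\le-\gamma+\frac{2\gamma}\tau\Bigl(\frac{p(1-\theta)}2+\mu\Bigr)\le-\frac{\gamma p\theta}{4\tau}.
\]
The average optimal risk is thus at most $-\gamma p\theta/(8\tau)$.

Now let $f$ be arbitrary, with $f_i=f(x_i)$. Start from the informative part. For each $i$, remove mass $p\theta/(2k)$ from a label whose loss is $-|f_i|$; this is possible because $\theta\le1/2$. Then add mass $\mu_0$ at each anchor label. The result has mass $\tau$ and is dominated by $P_\sigma$. The anchor losses cancel, so \eqref{eq:cvar} gives
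\[
\rho_{P_\sigma}(f)\ge\frac{p\theta}{\tau k}\sum_{i=1}^k\bigl(\tfrac12|f_i|-\sigma_if_i\bigr).
\]
For $f=\widehat f_\sigma$, let $a_\pm$ and $b_\pm$ be the means of $(f_i)_+$ and $(-f_i)_+$ given $\sigma_i=\pm1$. The $i$th summand has mean $(3a_--a_++3b_+-b_-)/4$. By hypothesis, $a_+\le3a_-+\gamma/8$ and $b_-\le3b_++\gamma/8$. This mean is therefore at least $-\gamma/16$. Subtracting the average optimal risk proves the lemma.
\end{proof}

\begin{theorem}[Class-by-class lower bound]\label{thm:lower}
Let $\tau\le1/2$ and $0\le\delta\le1/(25n)$. Then
\[
\mathfrak R(\cF)\ge c\left(\frac{\Psi_{n\tau}}{\sqrt{n\tau}\,\log(2n)}+\frac{\Gamma_N}N\right).
\]
If also $\eps\le1/8$, then $\widehat{\mathfrak R}(\cF)\ge c\,\Gamma_N/N$.
\end{theorem}

\begin{proof}
Each case applies Lemma~\ref{lem:anchor} with $\gamma=\gamma_k/2$.

For the privacy term, let $k\le N$ attain $\Gamma_N$, so that $\gamma\ge1/(2N)$. Take $\theta=1/2$ and $p=k/(\eps n)$. Flipping a sign moves mass $p\theta/k=1/(2\eps n)$. Lemma~\ref{lem:tv} applies, and $e\delta/(2\eps)\le\gamma/8$. The excess is at least $\Gamma_N/(64N)$.

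For the statistical term, let $k\le n\tau$ attain $\Psi_{n\tau}$, so that $\gamma\ge1/(2\sqrt n)$. Take $p=\tau$ and $\theta=c_0\sqrt{k/(n\tau)}/\log(2n)$. For two adjacent sign vectors, the log-likelihood ratio of the sample is a sum of $n$ independent terms. Each is bounded by $3\theta$ in absolute value and is nonzero with probability $\tau/k$. The mean and variance of the sum are at most $9c_0^2/\log^2(2n)$. For small $c_0$, Bernstein's inequality shows that the sum exceeds $1$ with probability at most $\gamma/8$. Hence the samples themselves satisfy $\approx_{1,\gamma/8}$, and the excess is at least $\gamma\theta/16$.

For the empirical bound, let $k\le N/2$ attain $\Gamma_{N/2}\ge\Gamma_N/4$, so that $\gamma\ge1/N$. Put $r=\lfloor1/(2\eps)\rfloor\ge4$, $\theta=1/2$ and $p=4rk/n\le\tau$. The informative masses are $3r/n$ and $r/n$. Since $p\theta/8\ge1/n$, the mass $\mu$ can be a multiple of $1/n$. Each $P_\sigma$ is then an empirical distribution, and a flip replaces $2r$ records. Group privacy gives $\approx_{1,e\delta/\eps}$, and $e\delta/\eps\le\gamma/8$. As $r\ge1/(4\eps)$, the claim follows.
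\end{proof}

\section{Finite-domain private CVaR learning}

On a finite domain, the learner selects a nested sequence of cells, scoring each cell by its best member. Smaller cells are more numerous, but their scores are less sensitive.

\begin{theorem}[Finite-domain upper bound]\label{thm:finite}
If $\cX$ is finite, then under pure $\eps$-DP,
\[
\widehat{\mathfrak R}(\cF)\le C\log^4(2n|\cX|)\,\frac{\Gamma_N}N .
\]
\end{theorem}

\begin{proof}
Let $L=\log(2n|\cX|)$, and give each of the $O(L)$ steps below budget $\eps/(CL)$. Select $\eta$ by Lemma~\ref{lem:eta}, and begin with the cell $\cF$. Then run through those scales $t=1/2,1/4,\dots$ that exceed $8\Gamma_N/N$.

A $(t/4)$-shattered set of size at most $N$ has size at most $4\Gamma_N/t<N/2$. Subsets of shattered sets are shattered, so there are no larger ones. Hence $\cF$ has a $t$-net of log-cardinality at most $CL^2\Gamma_N/t$.

At scale $t$, the current cell has diameter at most $4t$. Its children are its nonempty intersections with the balls of radius $t$ around the net points. Fix $f_0$ in the current cell, and score a child $\mathcal C$ by
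\[
\inf_{f\in\mathcal C}\widehat\phi_S(f,\eta)-\widehat\phi_S(f_0,\eta).
\]
The sensitivity is at most $8t/(n\tau)$. Choosing the next cell by the exponential mechanism raises the infimum of $\widehat\phi_S(\cdot,\eta)$ by at most $CL^3\Gamma_N/N$ in expectation. The last cell has diameter at most $32\Gamma_N/N$, so CVaR varies by at most that amount on it. Return any of its members.
\end{proof}

\section{Mixtures of a finite class on an arbitrary domain}\label{sec:hull}

\begin{theorem}[Domain-free upper bound]\label{thm:hull}
Let $\cF=\conv(\pm\cH)$ with $|\cH|=M$, and let $0<\delta\le1/2$. Then
\[
\widehat{\mathfrak R}(\cF)\le C\log^{18}(2Mn/\delta)\,\frac{\Gamma_N}N .
\]
\end{theorem}

The algorithm repeatedly finds the heavy coordinates of a near-optimal mixture and discards half of the other coordinates at random. Most of the work lies in finding the heavy coordinates.

List $\pm\cH$ as $h_1,\dots,h_d$, where $d=2M$. Represent a record by $z=(-yh_j(x))_{j\le d}$, and let $\cZ\subset[-1,1]^d$ be the set of possible records. A predictor is a point $w$ of the simplex $\Delta_d$, with loss $\ip wz$. The face supported on $J\subset[d]$ is $\Delta_J$. Set
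\[
L=\log(dn/\delta),\qquad K=\lceil L^3N\rceil,\qquad \eps_0=\eps/L^4,\qquad\delta_0=\delta/L^4 .
\]
Decreasing $\delta$ by a constant factor makes $L$ larger than any required universal constant. One may also assume $L^{18}\Gamma_N\le N$, since the excess is always at most $2$. In particular, $K\le n^2$. A \emph{private step} is an $(\eps_0,\delta_0)$-DP release.

By Lemma~\ref{lem:det}, every $m\times m$ minor of $(z_j)_{z\in\cZ,j\le d}$ with $m\le K$ has absolute value at most $D^m$, where $D=C\Gamma_K\log^2(2K)$. Let $g=C_0D\log(2K)$ for a large constant $C_0$. By \eqref{eq:growth},
\begin{equation}\label{eq:g}
1\le g\le CL^6\Gamma_N .
\end{equation}

\subsection{Charts}

A \emph{chart} consists of Euclidean vectors $(r_j)_{j\le d}$ and $(\xi_z)_{z\in\cZ}$ with $\|r_j\|\le g$ and $\|\xi_z\|\le1$. Its \emph{residuals} are
\[
\omega_{zj}=z_j-\ip{r_j}{\xi_z},\qquad|\omega_{zj}|\le2g .
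\]
The \emph{zero chart} has all vectors equal to $0$, and its residuals are bounded by $1$.

\begin{lemma}[Charts for a known measure]\label{lem:chart}
\textup{(a)} For each $\mu\in\Delta_d$, there is a chart with $\sum_j\mu_j\omega_{zj}^2\le g^2/K$ for all $z\in\cZ$.
\textup{(b)} For each $J\subset[d]$ with $|J|\le K$, there is a chart whose residuals vanish on $J$.
\end{lemma}

\begin{proof}
Projection onto the span of the $r_j$ lets all vectors lie in $\R^d$. For each $z$, the tuples $(r_j)$ that admit a suitable $\xi_z$ form a compact set. It therefore suffices to treat finite subsets of $\cZ$.

For (a), the quantities
\[
\|\xi_z\|^2,\qquad\|r_j\|^2/g^2,\qquad(K/g^2)\sum_j\mu_j\omega_{zj}^2
\]
are finitely many convex functions of the Gram matrix of all the vectors. By convex separation, they can all be made at most $1$ if each convex combination of them can be made at most $1/2$. Fix such a combination, with weights $a_z,b_j,c_z$. Choose strictly positive probability vectors $P$ and $\nu$ with $a,c\le2P$ and $b,\mu\le3\nu$.

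Take a singular value decomposition $z_j=\sum_is_iu_i(z)v_i(j)$, with $s_1\ge s_2\ge\cdots$ and with $(u_i)$, $(v_i)$ orthonormal in $L_2(P)$, $L_2(\nu)$. For $m\le K$, the Cauchy--Binet formula gives
\[
\sum_{i_1<\dots<i_m}s_{i_1}^2\cdots s_{i_m}^2
=\sum_{|I|=|I'|=m}\det\bigl((z_j)_{z\in I,j\in I'}\bigr)^2\prod_{z\in I}P_z\prod_{j\in I'}\nu_j
\le\frac{D^{2m}}{(m!)^2}.
\]
The left side is at least $s_m^{2m}$. Choosing distinct indices one at a time shows that it is also at least $(\sum_{i\ge m}s_i^2)^m/m!$. Consequently $s_m\le eD/m$, and
\[
T:=\sum_{i\le K}s_i\le eD(1+\log K),\qquad\sum_{i\ge K}s_i^2\le eD^2/K .
\]
If $T=0$, use the zero chart. Otherwise set
\[
\xi_z=(12T)^{-1/2}\bigl(\sqrt{s_i}\,u_i(z)\bigr)_{i\le K},\qquad
r_j=(12T)^{1/2}\bigl(\sqrt{s_i}\,v_i(j)\bigr)_{i\le K}.
\]
The convex combination is at most $1/6+36T^2/g^2+6eD^2/g^2\le1/2$.

For (b), keep only the columns in $J$, and apply the same argument on the convex set of Gram matrices with zero residuals. The rank is at most $K$, so the displayed vectors belong to that set. Put $r_j=0$ outside $J$.
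\end{proof}

Fix one chart as in (a) for each $\mu$. It may be poor under another measure $w$. The next lemma confines the failure to a set drawn from a short list.

\begin{lemma}[Exceptional sets]\label{lem:except}
For $\mu\in\Delta_d$ and real $k\in[1,K]$, there is a family $\cU(\mu)$ of subsets of $[d]$ with $\log|\cU(\mu)|\le CL^3k$ and the following properties. Every member has $\mu$-mass at most $1/10$. For each $w\ge0$ with $|w|\le1$, some $U\in\cU(\mu)$ satisfies
\begin{equation}\label{eq:except}
\sup_{z\in\cZ}\sum_{j\notin U}w_j\omega_{zj}^2\le CLg^2/k,
\end{equation}
where $\omega$ denotes the residuals of the chart of $\mu$.
\end{lemma}

\begin{proof}
Let $|J|=m\le K$. By Lemma~\ref{lem:chart}(b), $\omega_{zj}=\ip{r_j'}{\xi_z'}-\ip{r_j}{\xi_z}$ on $J$ for a second chart. For random signs, this gives $\E\sup_z\sum_{j\in J}\sigma_j\omega_{zj}\le2g\sqrt m$. If the residual vectors $(t/4)$-shatter $J$, it follows that $m\le64g^2/t^2$.

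Let $t_0=9g/\sqrt k$, and consider the $O(L)$ scales $t=2^it_0\le2g$ with $i\ge0$. At these scales $64g^2/t^2<K$, so the size bound holds for all shattered sets. Lemma~\ref{lem:cover} gives a $t$-net of the residual vectors with log-cardinality at most $CL^2g^2/t^2$. To each net point $\omega'$, associate the set $E=\{j:|\omega_j'|>t\}$ and the cost $g^2/(kt^2)$. By Markov's inequality, $\mu(E)$ is at most its cost.

Let $\cU(\mu)$ consist of the unions of such sets with total cost at most $1/10$. A union uses at most $kt^2/g^2$ sets from scale $t$. Each scale thus contributes at most $CL^2k$ to $\log|\cU(\mu)|$.

Given $w$, start with $U=\emptyset$. Add a set $E$ whenever $w(E\setminus U)$ exceeds ten times its cost. The total cost stays at most $1/10$, so the final set belongs to $\cU(\mu)$. Each set $\{j:|\omega_{zj}|>2t\}$ lies in some $E$ of scale $t$. Its $w$-mass outside $U$ is therefore at most $10g^2/(kt^2)$. Summing over scales gives
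\[
\sum_{j\notin U}w_j\omega_{zj}^2\le4t_0^2+\sum_t(4t)^2\,\frac{10g^2}{kt^2}\le CLg^2/k .\qedhere
\]
\end{proof}

\begin{lemma}[Learning charts from a sample]\label{lem:learn}
Let $k\in[1,K]$, and let $w\ge0$ be unknown, with $|w|\le1$. There is an algorithm that receives a Poisson sample of intensity $CL^4k\,w$, is $(1,0)$-DP with respect to adding or removing a point, and returns $O(L)$ charts. With probability at least $1-1/n$, one of these charts satisfies \eqref{eq:except} for some $U$ with $w(U)\le1/2$.
\end{lemma}

\begin{proof}
Split the sample at random into $\lceil7L\rceil$ independent parts of intensity $m'w$, where $m'=CL^3k$. Start with uniform $\mu$. In each round, output the chart of $\mu$ and take a new part of the sample. Choose $U\in\cU(\mu)$ with probability proportional to $\exp(\operatorname{count}(U)/2)$. Double $\mu$ on $U$ and renormalize. Each sample point enters one exponential mechanism, which proves privacy.

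By Poisson concentration and a union bound over $\cU(\mu)$, all counts in a round are within $m'/50$ of their means, except with probability $e^{-cm'}$. The exponential mechanism loses at most $m'/50$, with a similar exception. Hence, with probability at least $1-1/n$, every round selects a set whose $w$-mass is within $1/10$ of the maximum over $\cU(\mu)$.

Suppose that this maximum exceeded $1/2$ in every round. Then $\sum_jw_j\log\mu_j$ would increase by at least $0.4\log2-\log1.1>1/6$ per round. This is impossible, since it starts at or above $-\log d$ and is never positive. In some round, therefore, all members of $\cU(\mu)$ have $w$-mass at most $1/2$. Lemma~\ref{lem:except} applies to the chart of that round.
\end{proof}

\subsection{A stable hidden optimizer}

The set $U$ in Lemma~\ref{lem:learn} is not released. The assignment of weight to charts is therefore treated as part of the optimization.

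Given a list of charts, a \emph{lifted mixture} is a probability vector $\pi=(\pi_{aj})$ indexed by a chart $a$ and a coordinate $j$. Its marginal is $\bar\pi_j=\sum_a\pi_{aj}$. For any nonnegative $\pi$, define the convex, subadditive, monotone function
\[
V(\pi)=\sup_{z\in\cZ}\sum_{a,j}\pi_{aj}(\omega_{zj}^a)^2 .
\]

\begin{lemma}[Small residuals give stability]\label{lem:stable}
Fix $\eta$, a number $k\ge1$, a list of $O(L^2)$ charts, and a nonempty compact convex set $\cW$ of lifted mixtures on which $V\le2g^2/k$. One private step releases a vector $u$, and there is a deterministic map $(S,u)\mapsto\pi_S(u)\in\cW$, such that
\begin{align}
\E\,\widehat\phi_S(\bar\pi_S(u),\eta)&\le\min_{\pi\in\cW}\widehat\phi_S(\bar\pi,\eta)+CL^9g/N,\label{eq:acc}\\
\chi(\pi_S(u),\pi_{S'}(u))&\le100\,\eps_0^2/(L^8k).\label{eq:stab}
\end{align}
The second bound holds for every $u$ and all neighboring $S,S'$.
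\end{lemma}

The accuracy does not depend on $k$, whereas the stability improves with $k$.

\begin{proof}
With $A$ charts, define $R\pi=\sqrt A\,(\sum_j\pi_{aj}r_j^a)_a$ and $\xi_z=A^{-1/2}(\xi_z^a)_a$. Then $\|\xi_z\|\le1$, the columns of $R$ have norm at most $CLg$, and
\begin{equation}\label{eq:split}
\ip{\bar\pi}z=\ip{R\pi}{\xi_z}+\sum_{a,j}\pi_{aj}\omega_{zj}^a .
\end{equation}
Put $v=2g^2/k$ and $\lambda=L^4g/(\eps_0n\tau)=L^8g/N$. Let $\pi_S(u)$ be the unique minimizer over $\cW$ of
\[
\Phi_S(\pi)=\widehat\phi_S(\bar\pi,\eta)+\lambda\sum_{a,j}\pi_{aj}\log\pi_{aj}+\frac\lambda{2v}\|R\pi-u\|^2 .
\]
The minimum value $G_S(u)$ is convex in $u$, with gradient $(\lambda/v)(u-R\pi_S(u))$.

Let $\pi=\pi_S(u)$, $\pi'=\pi_{S'}(u)$ and $\kappa^2=\chi(\pi,\pi')+\|R(\pi-\pi')\|^2/v$. The midpoint convexity gap of $t\log t$ at $s,t\ge0$ is at least $(s-t)^2/(8(s+t))$. Comparing $\pi$ with $(\pi+\pi')/2$ therefore gives $\Phi_S(\pi')-\Phi_S(\pi)\ge\lambda\kappa^2/4$. The same holds with the roles exchanged. If $z,z'$ are the two differing records, adding these inequalities yields
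\[
\frac{\lambda\kappa^2}2\le\frac{|\ip{\bar\pi-\bar\pi'}z|+|\ip{\bar\pi-\bar\pi'}{z'}|}{n\tau}.
\]
By \eqref{eq:split} and Cauchy--Schwarz, each term in the numerator is at most
\[
\|R(\pi-\pi')\|+\sqrt{2v\,\chi(\pi,\pi')}\le\sqrt{3v}\,\kappa .
\]
Thus $\kappa\le7\sqrt v/(\lambda n\tau)$. This proves \eqref{eq:stab}. It also gives $\|\nabla G_S(u)-\nabla G_{S'}(u)\|\le7/(n\tau)$.

Release $u$ by applying Lemma~\ref{lem:md} to $G_S$ and the columns of $R$. Its expected error is at most $CL^{5/2}g/(\eps_0n\tau)$. Finally,
\[
G_S(R\pi)\le\widehat\phi_S(\bar\pi,\eta)\quad(\pi\in\cW),
\qquad
\widehat\phi_S(\bar\pi_S(u),\eta)\le G_S(u)+\lambda\log(Ad).
\]
Together these bounds give \eqref{eq:acc}.
\end{proof}

\subsection{Refinement and heavy coordinates}

Let $k_*$ be the power of two in $(N/2,N]$.

\begin{proposition}[Private heavy coordinates]\label{prop:heavy}
For any public nonempty $J\subset[d]$, a set $H\subset J$ can be released in $O(L^2)$ private steps with the following guarantee. Outside an event of probability $O(L^2/n)$, one has $|H|\le16k_*$, and some $w\in\Delta_J$ satisfies
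\[
w_j\le1/k_*\quad(j\notin H),\qquad\widehat\rho_S(w)\le\min_{\Delta_J}\widehat\rho_S+Y .
\]
Here $Y\ge0$ and $\E Y\le CL^{11}g/N$.
\end{proposition}

\begin{proof}
Select $\eta$ for $\Delta_J$ by Lemma~\ref{lem:eta}. All lifted mixtures below have marginals in $\Delta_J$. The \emph{value} of a set of lifted mixtures is the minimum of $\widehat\phi_S(\bar\pi,\eta)$ over it.

At level $k=1,2,4,\dots,k_*$, the algorithm holds a public list of $O(L^2)$ charts, with feasible set $\{V\le g^2/k\}$. At level $1$, the list contains only the zero chart, and all of $\Delta_J$ is feasible.

\emph{From level $k$ to level $2k$.}
Call the current charts old, and begin an empty list of new charts. Let $I=\log_2(4k)\le2L$. For $i=0,\dots,I$, define, using the charts available at that time,
\[
\cW_i=\Bigl\{\pi=(\pi^{\rm old},\pi^{\rm new}):\ V(\pi^{\rm old})\le\frac{g^2}k,\quad|\pi^{\rm old}|\le2^{-i},\quad V(\pi^{\rm new})\le\frac{i\,g^2}{4Ik}\Bigr\}.
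\]
These sets are public. If one is empty, the algorithm stops with an arbitrary output.

At step $i<I$, apply Lemma~\ref{lem:stable} to $\cW_i$, and let $\pi=\pi_S(u)$. Then apply Lemma~\ref{lem:learn} to $w=2^i\bar\pi^{\rm old}$, with parameter
\[
k_i=C_1L^22^{-i}k\in[1,K].
\]
Add the returned charts to the new list.

This release is a private step. Indeed, by \eqref{eq:stab}, the Poisson intensities for neighboring datasets are at $\chi$-distance at most
\[
CL^4k_i\,2^i\cdot\frac{100\,\eps_0^2}{L^8k}\le\frac{C\eps_0^2}{L^2}\le\frac{c\,\eps_0^2}{\log(1/\delta_0)},
\]
so Lemma~\ref{lem:poisson} applies.

Suppose that Lemma~\ref{lem:learn} succeeds, and let $U$ be the set it provides. Move all old mass on coordinates outside $U$ to the successful chart. The marginal is unchanged, $V(\pi^{\rm old})$ does not increase, and the remaining old mass is at most $2^{-i-1}$. For large $C_1$, the increase in $V(\pi^{\rm new})$ is at most $2^{-i}CLg^2/k_i\le g^2/(4Ik)$. The resulting mixture lies in $\cW_{i+1}$. Hence this set is nonempty, and its value is at most $\widehat\phi_S(\bar\pi,\eta)$.

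In $\cW_I$, the old mass is at most $1/(4k)$. Moving it to the zero chart gives $V\le1/(4k)+g^2/(4k)\le g^2/(2k)$. The new charts and the zero chart therefore form a list for level $2k$, whose feasible set has value at most that of $\cW_I$. The old charts are discarded.

\emph{The last level.}
At level $k_*$, apply Lemma~\ref{lem:stable} once more, and put $w=\bar\pi_S(u)$. Since $\|\sqrt w-\sqrt{w'}\|^2\le\chi(w,w')$, the Gaussian mechanism releases $(\sqrt{w_j})_{j\in J}$ in one private step, with noise of standard deviation at most $C/(L^3\sqrt{k_*})$. With probability at least $1-1/n$, every error is at most $1/(4\sqrt{k_*})$. Let $H$ contain the coordinates with noisy value at least $1/(2\sqrt{k_*})$. It includes all weights above $1/k_*$, and each of its members has weight at least $1/(16k_*)$.

Let $Y$ be the sum of the nonnegative optimization errors from the choice of $\eta$ and from the $O(L^2)$ uses of Lemma~\ref{lem:stable}. The bound on $\E Y$ follows from \eqref{eq:acc}, and $\widehat\rho_S(w)\le\widehat\phi_S(w,\eta)$ completes the proof.
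\end{proof}

\subsection{Random pruning}

\begin{lemma}[Discarding light coordinates]\label{lem:prune}
Fix records $z_1,\dots,z_n$, a mixture $w\in\Delta_J$, and $H\subset J$ with $w_j\le1/k_*$ outside $H$. Form $J'$ by keeping $H$ and keeping each other element of $J$ independently with probability $1/2$. With probability at least $1-1/n$, some $w'\in\Delta_{J'}$ satisfies
\[
\ip{w'}{z_i}\le\ip w{z_i}+CL^4g/k_*\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Let $Q=\conv\{z_1,\dots,z_n\}$, and suppose that $Q$ $t$-shatters a set $I$ of size $m\le K$. Take a chart that is exact on $I$. The vectors $(r_j)_{j\in I}$ are linearly independent, because the restricted records span $\R^I$. Their dual basis $(r_j^*)$ has $\|r_j^*\|\ge1/g$. Let $G$ be a standard Gaussian vector in their span, and put $a_j=\ip G{r_j^*}$, so that $G=\sum_ja_jr_j$. Shattering gives
\[
t\sum_{j\in I}|a_j|\le\max_i\Bigl|\sum_{j\in I}a_jz_{ij}\Bigr|=\max_i|\ip G{\xi_{z_i}}| .
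\]
Taking expectations shows that $m\le C\sqrt L\,g/t$.

Let $t_0=Lg/k_*$, and consider the scales $t=2^lt_0\le1$ with $l\ge0$. At margin $t/4$, the preceding bound is below $K$, so it holds for all shattered sets. Thus $Q$ has a $t$-net of log-cardinality at most $CL^{5/2}g/t$.

Each net point $y'$ has at most $d$ nonempty sublevel sets $\{j\in J:y_j'<a\}$. If such a set has $w$-mass at least $L^3g/(tk_*)$, it either meets $H$ or has at least $L^3g/t$ elements. By a union bound, $J'$ meets all these sets, at all scales, with probability at least $1-1/n$. By \eqref{eq:g} and $L^{18}\Gamma_N\le N$, the set $J$ itself is among them, so $J'\ne\emptyset$.

On this event, take $y\in Q$ and put $a=\min_{j\in J'}y_j$. For a net point $y'$ within distance $t$ of $y$, the set $\{j\in J:y_j'<a-t\}$ misses $J'$. It contains $\{j\in J:y_j<a-2t\}$, whose $w$-mass is therefore less than $L^3g/(tk_*)$. Summing over scales gives
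\[
a-\ip wy\le2t_0+\sum_t4t\,\frac{L^3g}{tk_*}\le CL^4g/k_* .
\]
The minimax theorem for $\ip{w'-w}y$ on $\Delta_{J'}\times Q$ now provides $w'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Start with $J=[d]$ and perform $T=\lceil\log_2(dn)\rceil$ rounds. In each round, apply Proposition~\ref{prop:heavy} to $J$ and permanently mark the elements of $H$. Then delete each unmarked element independently with probability $1/2$. Outside the failure events, Lemma~\ref{lem:prune} shows that a round raises $\min_{\Delta_J}\widehat\rho_S$ by at most $Y+CL^4g/k_*$.

Except with probability $d2^{-T}\le1/n$, only marked elements survive. Then $|J|\le16k_*T\le K$. Take a chart that is exact on $J$, and select $\eta$ for $\Delta_J$ by Lemma~\ref{lem:eta}. Apply Lemma~\ref{lem:md} to $(r_j)_{j\in J}$ and
\[
G_S(u)=\eta+\frac1{n\tau}\sum_{i=1}^n(\ip u{\xi_{z_i}}-\eta)_+ ,
\]
whose subgradients have sensitivity $2/(n\tau)$. Return the resulting mixture. If $J$ ever becomes empty, or is too large at the end, return a fixed mixture.

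There are $O(L^3)\le L^4$ private steps, so composition gives $(\eps,\delta)$-DP. Privacy does not depend on any success event. The failure events have total probability $O(L^3/n)$, and the excess on them is at most $2$. The expected excess is therefore at most $CL^{12}g/N$. Inequality \eqref{eq:g} completes the proof.
\end{proof}

\section{Complete minimax rates}

The remaining ingredient is nonprivate. It is proved in Appendix~\ref{app:uc}.

\begin{lemma}[Uniform convergence at the tail sample size]\label{lem:uc}
For every $P$,
\[
\E\sup_{f\in\cF}|\widehat\rho_S(f)-\rho_P(f)|\le C\log^2(2n)\,\Psi_{n\tau}/\sqrt{n\tau}.
\]
\end{lemma}

\begin{theorem}[Complete class-by-class private CVaR rate]\label{thm:main}
Let $\cF$ be convex and symmetric, let $\tau\le1/2$, and let $0\le\delta\le1/(25n)$. Suppose that either $\cX$ is finite, or $\delta>0$ and $\cF=\conv(\pm\cH)$ with $\cH$ finite. Then
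\[
\mathfrak R(\cF)=\widetilde\Theta\left(\frac{\Psi_{n\tau}}{\sqrt{n\tau}}+\frac{\Gamma_{\eps n\tau}}{\eps n\tau}\right).
\]
If also $\eps\le1/8$, then $\widehat{\mathfrak R}(\cF)=\widetilde\Theta\bigl(\Gamma_{\eps n\tau}/(\eps n\tau)\bigr)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds, and Theorems~\ref{thm:finite} and~\ref{thm:hull} give the empirical upper bound. Population excess is at most empirical excess plus $2\sup_f|\widehat\rho_S(f)-\rho_P(f)|$. Lemma~\ref{lem:uc} bounds the last term.
\end{proof}

\begin{corollary}[The privacy price is discrepancy]\label{cor:disc}
Let $\cH$ be any finite class with $B=\sup_{h,x}|h(x)|<\infty$. For $\tau\le1/2$ and $0<\delta\le1/(25n)$,
\[
\mathfrak R(\conv(\pm\cH))=\widetilde\Theta\left(\frac B{\sqrt{n\tau}}+\frac{\disc_{\eps n\tau}(\cH)}{\eps n\tau}\right).
\]
For $\eps\le1/8$, the second term alone is the empirical minimax rate.
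\end{corollary}

\begin{proof}
Rescale to $B=1$, and combine Theorem~\ref{thm:main} with Lemma~\ref{lem:det}.
\end{proof}

\paragraph{Examples.}
Alternating signs give thresholds discrepancy $1$. Halfspaces in fixed dimension $q$ have discrepancy of order $N^{1/2-1/(2q)}$, and grids attain this order \cite{MatBook}. For $s$-sparse returns with $s\le M$, Hadamard's inequality and Hadamard matrices show that the largest value of $|\det|^{1/k}$ over minors of order $k\le N$ is of order $\sqrt{\min\{s,N\}}$. This determines the discrepancy up to logarithms \cite{LSV,Mat}. These facts give the CVaR column of Table~\ref{tab}. The expected-loss column is achieved by one exponential mechanism over $\pm\cH$.

\section{Discussion}

The results confirm one part of the effective-sample-size principle of \cite{Man} and correct another. For every class covered by Theorem~\ref{thm:main}, the rate depends on the tail mass only through $n\tau$ and $\eps n\tau$, up to logarithms. The accompanying complexity, however, is not that of ordinary private learning. For mixtures of a finite class, the two privacy prices agree up to logarithms exactly when $\disc_N(\cH)/B$ is polylogarithmic. The gap is already present at $\tau=1/2$.

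The theorem also shows when privacy affects population risk. For a finite base class, the privacy term dominates when $\eps$ is below about $\disc_N(\cH)^2/(B^2N)$. In the empirical problem, it is the entire error.

Several limitations remain. The logarithmic powers have not been optimized, and no running-time bound is claimed. The lower bound uses convexity, symmetry and both labels. Some finiteness assumption is needed, since thresholds on the real line have bounded discrepancy but are not privately learnable \cite{ALMM}. The class-by-class rate for mixtures under pure privacy, without any dependence on the domain size, is not determined here.

\section{Conclusion}

For mixtures of a finite class, the complexity in the privacy price of tail-risk learning is the hereditary discrepancy on $\eps n\tau$ records. The lower bound comes from the labels that a good mixture must reveal. The upper bound shows that the unknown support of that mixture costs only logarithmic factors more.

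\appendix

\section{Proofs of the privacy tools}\label{app:dp}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Write $P=(1-\zeta)P_0+\zeta P_1$ and $P'=(1-\zeta)P_0+\zeta P_2$, where $\zeta=d_{\rm TV}(P,P')$. Fix an output event and all records but one. Let $a_l$ be the probability of the event when that record has law $P_l$. Privacy gives $a_1\le e^\eps\min\{a_0,a_2\}+\delta$. Hence
\[
(1-\zeta)a_0+\zeta a_1\le\bigl(1+\zeta(e^\eps-1)\bigr)\bigl((1-\zeta)a_0+\zeta a_2\bigr)+\zeta\delta .
\]
The factor is at most $e^{2\eps\zeta}\le e^{1/n}$. Iterating over the $n$ records proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
Let $q=4\log(1/\delta)/\eps\ge1$ and $\chi=\chi(w,w')$, so that $q\chi\le4c\eps$. Put $w_j''=w_j'$ if $|w_j-w_j'|\le(w_j+w_j')/(4q)$, and $w_j''=w_j$ otherwise. Then $\|w''-w'\|_1\le4q\chi$.

Adding an independent Poisson sample of total intensity $t$ multiplies the probability of any output event by a factor between $e^{-t}$ and $e^{(e-1)t}$, by group privacy. Comparing both $w'$ and $w''$ with their coordinatewise minimum shows that their output laws satisfy $\approx_{\eps/2,0}$, if $c$ is small.

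The ratios $\beta_j=w_j/w_j''$, taken to be $1$ when both vanish, satisfy $|\beta_j-1|\le1/q$. Let $\Lambda$ be the likelihood ratio of the Poisson samples of intensities $w$ and $w''$. Then
\[
\log\E_w\Lambda^q=\sum_jw_j''\bigl(\beta_j^{1+q}-1-(1+q)(\beta_j-1)\bigr)\le Cq^2\chi\le q\eps/4 .
\]
By Markov's inequality, $\log\Lambda>\eps/2$ has probability at most $\delta$ under $w$. Combining the two comparisons gives one direction of the claim. The other is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Run $T$ steps of entropic mirror descent in $\nu$. At each step, add isotropic Gaussian noise of variance $\sigma^2=CT\Delta^2\log(1/\delta)/\eps^2$ to the subgradient of $G_S$, and take inner products with the $r_a$. Gaussian composition \cite{BS} gives $(\eps,\delta)$-DP. If $G$ bounds the subgradient norms, the resulting vector has mean squared supremum norm at most $Cb^2(G^2+\sigma^2\log(2m))$. The standard stochastic mirror descent bound \cite{NJLS} gives the averaged iterate expected error at most
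\[
Cb\sqrt{\log(2m)\bigl(G^2+\sigma^2\log(2m)\bigr)/T}.
\]
Take $T$ large enough that $\sigma\ge G$.
\end{proof}

\section{Uniform convergence of empirical CVaR}\label{app:uc}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
Put $s=n\tau$. For fixed $f$, write $\rho_P(f)=-1+\int_{-1}^1\min\{1,p_t/\tau\}\,dt$, where $p_t=P(\ell(f;\cdot)>t)$. Replacing $p_t$ by its empirical value changes the integrand by at most $2|\sqrt{\widehat p_t}-\sqrt{p_t}|/\sqrt\tau$, which has mean at most $2/\sqrt s$. Thus $|\E\widehat\rho_S(f)-\rho_P(f)|\le4/\sqrt s$. By Jensen's inequality, it remains to bound $\E\sup_f|\widehat\rho_S(f)-\widehat\rho_{S'}(f)|$ for an independent sample $S'$.

Condition on the $2n$ records and swap corresponding pairs at random. Let $\sigma_i=\pm1$ indicate which sample receives record $i$. For a loss vector $a\in\R^{2n}$, let $X_a$ be the difference of the two empirical CVaRs. Then $X_0=0$, and $X$ is linear on each region where the ordering of the coordinates is fixed.

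On such a region, let $\alpha\in[0,1]^{2n}$ select the largest $2s$ pooled losses, with at most one fractional entry. Within either sample, both $\alpha$ and the selection of that sample's largest $s$ losses are initial segments of the same order. Their $\ell_1$ distance is therefore the difference of their masses, namely $|\sum_i\sigma_i\alpha_i|/2$. So the derivative of $X$ in direction $u$ has absolute value at most
\[
\frac1s\Bigl|\sum_i\sigma_i\alpha_iu_i\Bigr|+\frac{\|u\|_\infty}s\Bigl|\sum_i\sigma_i\alpha_i\Bigr| .
\]
The vector $\alpha$ does not depend on the swaps, and $\sum_i\alpha_i^2\le2s$. This expression thus has subgaussian norm at most $C\|u\|_\infty/\sqrt s$. Integrating along a segment gives $\|X_a-X_{a'}\|_{\psi_2}\le C\|a-a'\|_\infty/\sqrt s$. Also, $|X_a-X_{a'}|\le2\|a-a'\|_\infty$.

Let $t_0=6\Psi_s/\sqrt s$, and assume $t_0\le1$, since otherwise the lemma is trivial. For $t\ge t_0$, a $(t/4)$-shattered set of size at most $s$ has size at most $16\Psi_s^2/t^2<s/2$, so no larger one exists. By Lemma~\ref{lem:cover}, the loss vectors have a $t$-net of log-cardinality at most $C\Psi_s^2\log^2(2n)/t^2$. Dudley's entropy bound, truncated at $t_0$, gives
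\[
\E\sup_a|X_a|\le Ct_0+\frac{C\Psi_s\log(2n)}{\sqrt s}\Bigl(1+\int_{t_0}^1\frac{dt}t\Bigr)\le\frac{C\Psi_s\log^2(2n)}{\sqrt s}.\qedhere
\]
\end{proof}

\end{document}
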